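# How Far Can Higher-Order Kantorovich-Like Criteria for Newton's Method Be Improved?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kantorovich-like criteria of order k use derivatives at the starting point and a radius-dependent Lipschitz function of the k-th derivative. We ask what follows from these data for all k ≤ m together. We work in real Banach spaces, on a ball where the polynomial part of the majorant decreases, with Lipschitz functions that are not identically zero. The largest factor by which a criterion using only these data can enlarge the first step allowed by the criteria of Argyros and George is (2/π) log m + O(log log m). A scalar integral equation gives the convergence threshold for each set of data, up to an explicit error term, under a compatibility condition. That condition holds if the Lipschitz functions are constant or if the bounds at the starting point are zero. Beyond the threshold we construct smooth equations with no solution.

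**KEYWORDS** Banach space; Newton's method; quasi-analyticity; restricted domains; semi-local convergence

**AMS SUBJECT CLASSIFICATION** 65J15; 47J25; 26E10

## 1. Introduction

Let $F$ map a ball $U(x_0,R)$ of a real Banach space $B_1$ into a real Banach space $B_2$. We consider the equation $F(x)=0$ and Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n).\tag{1.1}$$

Kantorovich's theorem [10] gives convergence when the length $\eta$ of the first step is small relative to a Lipschitz constant of $F'$. Zabrejko and Nguen [17] let this constant depend on the radius. Higher derivatives were used by Gutiérrez [8], Argyros [1] and Ezquerro et al. [6]; see the survey [12]. Argyros and George [2, Theorems 2.1 and 3.1] combine these ideas on a restricted domain. Their criterion of order $k$ requires a zero of

$$g_k(t)=\eta-t+\sum_{i=2}^k c_i\frac{t^i}{i!}+\int_0^tL_k(s)\frac{(t-s)^k}{k!}\,ds.\tag{1.2}$$

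Here $c_i$ bounds the $i$-th derivative of $F'(x_0)^{-1}F$ at $x_0$, and $L_k$ is a Lipschitz function of its $k$-th derivative.

Each criterion rests on one Taylor remainder, and so on one function $L_k$. Suppose that $L_1,\dots,L_m$ are all known. Let $\beta$ be the largest $\eta$ for which one of $g_1,\dots,g_m$ has a zero in $[0,R]$, and let $\eta^*$ be the true convergence threshold for these data. Throughout, we assume that $L_k(R)>0$ and that the polynomial part of $g_m$ is non-increasing on $[0,R]$. We prove that

$$\sup_{\text{data}}\frac{\eta^*}{\beta}=\frac2\pi\log m+O(\log\log m).\tag{1.3}$$

Thus the criteria can be improved by an arbitrarily large factor, but the number of derivatives must grow exponentially with that factor.

Formula (1.3) comes from two-sided estimates of $\eta^*$ (Theorems 2.4 and 3.2). For example, if $c_i=0$ and $1=L_0,L_1,\dots,L_m$ is a log-convex sequence of constants, the main term of $\eta^*$ is

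$$\min\Big\{R,\ \frac2\pi\sum_{k=1}^m\frac{L_{k-1}}{L_k}\Big\}.$$

This sum comes from the theory of quasi-analytic functions. The use of Laplace transforms and Poisson integrals is due to Carleman [4]. Bang's method [3] gives such sums with the factor $1/e$; see [14, 15], and [11] for another quantitative version. The constant $2/\pi$ appears in Hirschman's work [9] on regular classes, as discussed in [14], and in analytic continuation along a strip [16]. Matsaev and Sodin [13] obtained sharp asymptotics for flat functions in regular classes on the whole line.

Those results concern derivative bounds that do not depend on the point. Here the bounds grow with the radius in an arbitrary continuous way, and no regularity in $k$ is assumed. The sum is then replaced by the solution of a nonlinear equation, (2.7) below. To our knowledge, this estimate and its consequences for Newton's method are new.

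Section 2 contains the convergence analysis. Section 3 contains the counterexamples and the proof of (1.3). Special cases and examples follow in Section 4.

## 2. Semi-local convergence analysis

We write $U(v,r)$ and $\bar U(v,r)$ for open and closed balls. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

The *data* are an integer $m\ge1$, a radius $R>0$, numbers $c_2,\dots,c_m\ge0$, and continuous non-decreasing functions $L_1,\dots,L_m:[0,R]\to[0,\infty)$ with $L_k(R)>0$. An $m$ times Fréchet differentiable operator $F:U(x_0,R)\to B_2$ is *admissible* if $F'(x_0)$ has a bounded inverse and

$$\|F'(x_0)^{-1}F^{(i)}(x_0)\|\le c_i\qquad(2\le i\le m),\tag{2.1}$$

$$\|F'(x_0)^{-1}(F^{(k)}(u)-F^{(k)}(v))\|\le L_k(r)\|u-v\|\qquad(1\le k\le m)\tag{2.2}$$

for all $r<R$ and $u,v\in\bar U(x_0,r)$. Put $\eta=\|F'(x_0)^{-1}F(x_0)\|$. The threshold $\eta^*$ is the supremum of all $t$ such that (1.1) is well defined and converges to a zero for every admissible $F$ with $\eta\le t$. Clearly $\eta^*\le R$.

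Define

$$q(t)=\sum_{i=2}^mc_i\frac{t^{i-1}}{(i-1)!},\qquad h(t)=t-\int_0^tq(s)\,ds.$$

Our standing assumption is

$$q(R)\le1.\tag{2.3}$$

It is natural on a restricted domain: condition (3.3) of [2] forces $g_m'<0$, and hence $q<1$, wherever the center-Lipschitz majorant has negative derivative. Since $q$ has non-negative coefficients, (2.3) gives, for $0\le t<R$,

$$0\le h'(t)\le1,\qquad h(t)\ge t-\frac{t^2}{2R},\qquad q^{(k)}(t)\le\frac{k!}{(R-t)^k}.\tag{2.4}$$

Set $L_0=1$ and $L_k(r)=L_k(R)$ for $r>R$. Define

$$\rho=\min\{r>0:\ r^kL_k(r)\ge k!\ \text{ for }1\le k\le m\},\tag{2.5}$$

$$\omega(r,\xi)=\max_{0\le k\le m}\log\frac{\xi^k}{L_k(r)}\qquad(r\ge\rho,\ \xi>0).\tag{2.6}$$

For fixed $r$, this is the logarithm of Ostrowski's function. Consider the equation

$$r(\xi)=\rho+\frac2\pi\int_\xi^\infty\frac{\omega(r(u),u)}{u^2}\,du.\tag{2.7}$$

In the variable $a=1/\xi$ it reads $dr/da=\frac2\pi\omega(r,1/a)$, with initial value $\rho$. The right side is continuous and non-increasing in $r$, and lies between $0$ and the integrable function $m\log^+(\rho/a)$. A solution therefore exists by Carathéodory's theorem. Monotonicity in $r$ gives uniqueness and the comparison principle for sub- and supersolutions. Put

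$$\tau=r(0+),\qquad\sigma=\min\{R,\tau\},\qquad\ell=\rho\log(e+\sigma/\rho).$$

Replacing $F(x)$ by $\rho^{-1}F'(x_0)^{-1}F(x_0+\rho x)$ replaces $L_k(r)$ by $\rho^kL_k(\rho r)$ and divides all lengths by $\rho$. So in proofs we may take $x_0=0$, $F'(0)=I$ and $\rho=1$. Then $L_k(r)\ge k!\ge(k/e)^k$ for $r\ge1$, and

$$0\le\omega(r,\xi)\le\min\{\xi,\ m\log^+\xi\},\qquad \xi^k\ge L_k(r)\ \Longrightarrow\ k\le e\xi.\tag{2.8}$$

In particular, every maximizing index in (2.6) is at most $e\xi$, so $\omega$ is $e$-Lipschitz in $\xi$. We write

$$I_\mu[v]=\frac2\pi\int_\mu^\infty\frac{v(\xi)}{\xi^2}\,d\xi.$$

**Lemma 2.1.** *Let $\rho=1$. There is a non-decreasing, $4$-Lipschitz function $W$ on $(0,\infty)$ such that $\bar r(\xi):=1+I_\xi[W]$ satisfies*

$$\omega(\bar r(\xi)+1,\xi)\le W(\xi)\le\omega(\bar r(\xi),\xi),\qquad\tau-1\le\bar r(1)\le\tau.\tag{2.9}$$

*Proof.* Let $\bar\omega(r,\xi)=\int_r^{r+1}\omega(s,\xi)\,ds$. Let $\bar r$ solve (2.7) with $\bar\omega$ in place of $\omega$, and put $W(\xi)=\bar\omega(\bar r(\xi),\xi)$. Monotonicity of $\omega$ gives the first part of (2.9) and shows that $W$ is non-decreasing.

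Thus $\bar r$ is a subsolution of (2.7) and $\bar r+1$ is a supersolution. Since $r(1)=\tau$, the second part follows. Finally, $|\partial_r\bar\omega|\le\xi$ and $|\bar r'|\le2/(\pi\xi)$, so $W'\le e+2/\pi<4$. □

Let $\Pi=\{\operatorname{Re}\zeta>0\}$. Functions of $\xi>0$ are extended evenly. For a locally integrable real $v$ that is $O(\log\xi)$ at infinity, put

$$E[v](\zeta)=\exp\Big(\frac2\pi\int_0^\infty\frac{\zeta\,v(\xi)}{\zeta^2+\xi^2}\,d\xi\Big),\qquad P[v]=\log|E[v]|.$$

Then $P[v]$ is the Poisson integral of $v$, and $E[\log\xi](\zeta)=\zeta$. We use two standard facts [7, Chapters II and III].

- **(F1)** If $v$ is locally Lipschitz on $\mathbb R$, then $E[v]$ is continuous on $\bar\Pi$ and $|E[v](i\xi)|=e^{v(\xi)}$.
- **(F2)** If $G$ is bounded and analytic in $\Pi$, continuous on $\bar\Pi$, and $|G(i\xi)|\le e^{v(\xi)}$, then $|G|\le e^{P[v]}$ in $\Pi$.

In (F2) it suffices that $(\zeta/(1+\zeta))^mG$ be bounded and continuous, since $\log|\zeta/(1+\zeta)|$ is the Poisson integral of its boundary values.

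**Lemma 2.2.** *Let $\mu>0$ and $0<\varepsilon\le1/2$. Suppose that $v$, as above, vanishes on $[e^{-\varepsilon}\mu,e^\varepsilon\mu]$ and that*

$$|v(\xi)|\le4\mu\log(\mu/\xi)\quad(\xi<\mu),\qquad|v(\xi)|\le4(\xi-\mu)\quad(\xi>\mu).$$

*Then, for $\zeta\in\Pi$ with $|\zeta|=\mu$,*

$$\big|P[v](\zeta)-I_\mu[v]\operatorname{Re}\zeta\big|\le C_0\log(1/\varepsilon)\operatorname{Re}\zeta.$$

*Proof.* By scaling, take $\mu=1$. The function $p(\xi)=|\zeta-i\xi|^{-2}+|\zeta+i\xi|^{-2}$ lies between $2(\xi+1)^{-2}$ and $2(\xi-1)^{-2}$, and

$$\pi\Big(\frac{P[v](\zeta)}{\operatorname{Re}\zeta}-I_1[v]\Big)=\int_0^1vp\,d\xi+\int_1^\infty v\,(p-2\xi^{-2})\,d\xi.$$

In absolute value, the integrand is at most $32\log(1/\xi)$ on $(0,1/2)$ and at most $C\xi^{-2}$ on $(2,\infty)$. On $(1/2,2)$ it is at most $C/|\xi-1|$, and it vanishes for $|\xi-1|\le\varepsilon/2$. □

The next result replaces the estimate of the Taylor remainder. Its proof uses a different truncated Laplace transform in each range of frequencies. The transforms are joined by Cauchy's formula, in the manner of the Cauchy–Heine construction of asymptotic analysis.

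**Proposition 2.3.** *Let $\rho=1$ and $\sigma\ge2$. Let $f\in C^{m-1}[0,\sigma-1]$ have a Lipschitz derivative of order $m-1$, and let $f^{(k)}(0)=0$ for $0\le k<m$. Suppose that*

$$|f^{(k)}|\le2L_k(s)\ \text{ a.e. on }[0,s]\qquad(1\le k\le m,\ 1\le s\le\sigma-1).$$

*Then $|f(t)|\le1/\sigma$ for $0\le t\le\sigma-C_1\ell$, where $C_1=14+2C_0$.*

*Proof.* We may assume $\sigma\ge10\ell$, since otherwise the range of $t$ is empty. In particular $\sigma\ge10$.

*Step 1: the transforms.* By (2.9) and $\bar r(\infty)=1$, there is $\nu_0\ge1$ with $\bar r(\nu_0)=\sigma-1$. Let $\nu$ be the first $\xi\ge\nu_0$ with $W(\xi)\ge5\log(\sigma\xi)$. Since

$$I_1[5\log(\sigma\xi)]=\frac{10}\pi(1+\log\sigma)\le7\ell<\sigma-2,$$

such a point exists, and

$$\bar r(\nu)\ge\sigma-8\ell,\qquad e^{-W(\nu)}\le(\sigma\nu)^{-5}.\tag{2.10}$$

Put $\varepsilon=1/\sigma$, $\mu_j=\nu e^{j\varepsilon}$ and $r_j=\bar r(\mu_j)$ for $j\ge0$. The $r_j$ decrease to $1$. Let $k_j$ be a maximizing index for $\omega(r_j,\mu_j)$, so that $1\le k_j\le e\mu_j$. Define

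$$G_j(\zeta)=\zeta^{-k_j}\int_0^{r_j}f^{(k_j)}(t)e^{-\zeta t}\,dt.$$

By (2.9),

$$|G_j(\zeta)|\le2\sigma e^{-W(\mu_j)}(\mu_j/|\zeta|)^{k_j}\qquad(\zeta\in\bar\Pi\setminus\{0\}).\tag{2.11}$$

The function $G_j$ is the Laplace transform of $f|_{[0,r_j]}$, continued beyond $r_j$ by its Taylor polynomial of degree $k_j-1$ at $r_j$. Two consecutive continuations agree on $[0,r_j]$ and are eventually polynomials. Hence, for $j\ge1$, the function $e^{r_j\zeta}(G_j-G_{j-1})$ is the sum of a polynomial in $1/\zeta$ of degree at most $m$ and an entire function bounded on $\Pi$. So (F2) applies to it.

*Step 2: the jumps.* Put

$$w(\xi)=W(\max\{\nu,e^{-3\varepsilon}\xi\})-k_0\log^+(\nu/\xi),\qquad Y(\zeta)=E[w](\zeta)\,e^{-(C_0\ell+1)\zeta}.$$

By (F1), $\zeta^{-k_0}Y$ is continuous on $\bar\Pi$. The arcs $\Gamma_j=\Pi\cap\{|\zeta|=\mu_{j+1}\}$, $j\ge1$, divide $\Pi$ into

$$\Omega_0=\Pi\cap\{|\zeta|<\mu_2\},\qquad\Omega_j=\Pi\cap\{\mu_{j+1}<|\zeta|<\mu_{j+2}\}\quad(j\ge1).$$

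The product $G_jY$ is continuous on $\bar\Omega_j$. By (2.11) and monotonicity of $W$,

$$|G_jY|\le2\sigma\quad\text{on }\partial\Omega_j\cap i\mathbb R.\tag{2.12}$$

For $j\ge1$, (2.11) also gives $|G_{j-1}|+|G_j|\le4\sigma e^{v_j-w}$ on $i\mathbb R$, where

$$v_j(\xi)=e\mu_j\log^+(\mu_j/\xi)+\big(W(e^{-3\varepsilon}\xi)-W(\mu_{j-1})\big)_+.$$

This function satisfies the hypotheses of Lemma 2.2 with $\mu=\mu_{j+1}$, and $I_\mu[v_j]\le I_\mu[W]\le r_j-1$. Therefore

$$P[v_j]\le(r_j-1+C_0\ell)\operatorname{Re}\zeta\quad\text{on }\Gamma_j.$$

Applying (F2) to $e^{r_j\zeta}(G_j-G_{j-1})$, we obtain

$$|(G_j-G_{j-1})Y|\le4\sigma\quad\text{on }\Gamma_j.\tag{2.13}$$

Applying it to $G_{j-1}$, we obtain $|G_{j-1}Y|\le4\sigma$ on $\Gamma_j$ as soon as $r_j\le2$.

*Step 3: Cauchy's formula.* Fix $z\in\Pi$ with $|z|=\mu_1$, and let

$$Q(\zeta)=\frac{2\operatorname{Re}z}{(\zeta-z)(\zeta+\bar z)}.$$

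Its only pole in $\Pi$ is $z$, with residue $1$. Moreover,

$$\int_{i\mathbb R}|Q||d\zeta|=2\pi,\qquad\int_{\Gamma_j}|Q||d\zeta|\le\frac{2\pi e^{j\varepsilon}}{(e^{j\varepsilon}-1)^2}\le\frac{2\pi\sigma^2}{j^2}.$$

Integrate $G_jYQ$ around $\partial\Omega_j$ and sum over $0\le j\le J$. By the last estimate of Step 2, the integral over the outermost arc tends to zero as $J\to\infty$. Hence (2.12) and (2.13) give

$$|G_0(z)Y(z)|\le2\sigma+4\sigma^3\sum_{j\ge1}j^{-2}\le7\sigma^3.$$

The function $w-W(\nu)$ satisfies the hypotheses of Lemma 2.2 with $\mu=\mu_1$, and

$$I_{\mu_1}[w-W(\nu)]=e^{-3\varepsilon}\Big(r_0-1-\frac{2W(\nu)}{\pi\nu}\Big)\ge r_0-5.$$

Thus $\log|Y(z)|\ge W(\nu)+(r_0-6-2C_0\ell)\operatorname{Re}z$. By (2.10), for $0\le t\le\sigma-C_1\ell$,

$$|G_0(z)e^{tz}|\le7\sigma^3e^{-W(\nu)}\qquad(z\in\Pi,\ |z|=\mu_1).\tag{2.14}$$

*Step 4: inversion.* Such $t$ are smaller than $r_0$, so $f(t)=\frac1{2\pi i}\int G_0(\zeta)e^{t\zeta}d\zeta$ along a vertical line in $\Pi$. Since $G_0(\zeta)=O(1/|\zeta|)$ in $\bar\Pi$, we may move the path to the arc $|\zeta|=\mu_1$ and the two rays $\zeta=i\xi$, $|\xi|\ge\mu_1$.

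By (2.14), the arc contributes at most $4\nu\sigma^3e^{-W(\nu)}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the rays contribute at most

$$2\sqrt{\sigma\nu}\,L_{k_0}(r_0)\nu^{-k_0}\le2\sqrt{\sigma\nu}\,e^{-W(\nu)}.$$

Now (2.10) gives $|f(t)|\le6\sigma^{-2}\le1/\sigma$. □

We can now state the convergence result. Put

$$R_1=\sigma-C_1\ell,\qquad\delta=\rho/\sigma,\qquad g(t)=\eta-h(t)+3\delta t,$$

$$s_0=0,\qquad s_{n+1}=s_n+\frac{g(s_n)}{1-q(s_n)-\delta}.$$

**Theorem 2.4.** *Suppose that (2.3) holds, that $F$ is admissible, and that*

$$0<\eta\le h(\sigma)-(C_1+3)\ell.\tag{2.15}$$

(a) *The function $g$ has a smallest zero $s_-$ in $[0,R_1]$, and $\{s_n\}$ increases to $s_-$.*

(b) *The sequence (1.1) is well defined, stays in $\bar U(x_0,s_-)$, and converges quadratically to a zero $x^*$ of $F$. Moreover,*

$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n,\qquad\|x_n-x^*\|\le s_--s_n.$$

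*Proof.* (a) By (2.15) and (2.4), $R_1>0$ and $g(R_1)\le0$. Since $g$ is convex, $g'<0$ on $[0,s_-)$. Hence $1-q-\delta=2\delta-g'\ge2\delta$ on $[0,s_-]$. Each step is positive and no longer than the Newton step for $g$, so $\{s_n\}$ increases to $s_-$.

(b) Normalize as above, and let $T$ be the Taylor polynomial of $F$ of degree $m$ at $0$. By (2.1),

$$\|T'(x)-I\|\le q(\|x\|),\qquad\|T^{(k+1)}(x)\|\le q^{(k)}(\|x\|)\quad(k\ge1).$$

For unit vectors $u,v$ and a functional $\phi$ of norm one, put $f(t)=\phi\big((F'-T')(tu)v\big)$. Its derivatives of order less than $m$ vanish at $0$. For $1\le s\le\sigma-1$, (2.2) and (2.4) show that $f^{(k-1)}$ is Lipschitz on $[0,s]$ with constant $L_k(s)+k!\le2L_k(s)$. Proposition 2.3 yields

$$\|F'(x)-T'(x)\|\le\delta\qquad(\|x\|\le R_1).$$

The rest is the usual majorant argument for Newton-like methods [5]. Suppose that $\|x_n\|\le s_n$ and $\|F(x_n)\|\le g(s_n)$, as is true for $n=0$. The Banach lemma gives $\|F'(x_n)^{-1}\|\le(1-q(s_n)-\delta)^{-1}$, so $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$. Integration along the step gives

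$$\|F(x_{n+1})\|\le\int_{s_n}^{s_{n+1}}\big(q(s)-q(s_n)+2\delta\big)\,ds=g(s_{n+1}).$$

This completes the induction, and convergence to a zero and the error bounds follow. Finally, $\|F'(x_n)^{-1}\|\le1/(2\delta)$ and (2.2) give

$$\|x_{n+1}-x^*\|\le\frac{L_1(R_1)}{4\delta}\|x_n-x^*\|^2.\qquad\square$$

**Remark 2.5.** The number $\rho$ measures what the earlier criteria achieve:

$$\tfrac14\min\{R,\rho\}\le\beta\le2\rho.\tag{2.16}$$

Indeed, $\beta$ is the maximum of $\eta-g_k(t)$ over $k\le m$ and $t\in[0,R]$. By (2.4),

$$\beta\ge t-\frac{t^2}{2R}-L_k(t)\frac{t^{k+1}}{(k+1)!}\qquad(0\le t\le R).\tag{2.17}$$

For the lower bound in (2.16), take $t=\frac12\min\{R,\rho\}$ and an index $k$ with $\rho^kL_k(\rho)=k!$. For the upper bound, use

$$\eta-g_k(t)\le t-\frac{(t-\rho)_+^{k+1}}{(k+1)\rho^k}\le2\rho.$$

Since $h(\sigma)\ge\sigma/2$, Theorem 2.4 improves on all the criteria (1.2) once $\sigma/\rho$ is large.

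## 3. Limits of semi-local convergence criteria

We first construct a function that obeys all the derivative bounds and acts, after integration, like a unit step at $\tau$.

**Proposition 3.1.** *Let $\rho=1$. There is a real function $\chi\in C^\infty(\mathbb R)$, vanishing on $(-\infty,1]$, such that for all $t\ge0$*

$$|\chi^{(k)}(t)|\le\tfrac12L_k(t)\quad(1\le k\le m),\qquad\int_0^t\chi(s)\,ds\ge(t-\tau)_+-C.\tag{3.1}$$

*Proof.* With $W$ from Lemma 2.1, let

$$\Phi(\zeta)=\frac{E[-W](\zeta)}{(1+\zeta)^2},\qquad\kappa(t)=\frac1{2\pi i}\int_{i\mathbb R}\Phi(\zeta)e^{t\zeta}\,d\zeta.$$

We have $|E[-W]|\le1$ in $\Pi$, and $e^{-W(\xi)}\le L_m(R)\xi^{-m}$ by (2.9). Hence $\kappa\in C^{m-1}(\mathbb R)$. It is real, vanishes for $t\le0$, and has Laplace transform $\Phi$. Put

$$\chi(t)=\int_0^{t-\lambda}\kappa(s)\,ds,\qquad\lambda=5+C_0.$$

*The derivative bounds.* Only $t>\lambda$ needs attention. Fix such a $t$ and an index $k$. Then

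$$\chi^{(k)}(t)=\frac1{2\pi i}\int_{i\mathbb R}\zeta^{k-1}E[-W](\zeta)\,e^{(t-\lambda)\zeta}\frac{d\zeta}{(1+\zeta)^2}.\tag{3.2}$$

Let $\nu$ be the least number in $[1,\infty)$ with $\bar r(\nu)+1\le t$. By (2.9),

$$V(\xi):=\log\frac{\xi^k}{L_k(t)}-W(\xi)\le0\qquad(\xi\ge\nu).$$

If $\nu^k\le L_k(t)$, then $\xi^{k-1}e^{-W(\xi)}\le L_k(t)$ for all $\xi>0$, and (3.2) gives the required bound.

Otherwise $\nu>1$, so $I_\nu[W]=t-2$. Also $k\le e\nu$ and $\log(\nu^k/L_k(t))\le\nu$ by (2.8). Hence $V\le v$, where

$$v(\xi)=\begin{cases}\nu,&\xi<\nu,\\0,&\nu\le\xi\le4\nu,\\\nu+e\nu\log(\xi/\nu)-W(\xi),&\xi>4\nu.\end{cases}$$

Lemma 2.2 applies to $v$ with $\mu=2\nu$ and $\varepsilon=1/2$. Since $W(\xi)\le\xi$,

$$I_{2\nu}[v]\le2-I_{4\nu}[W]\le3-I_\nu[W]=5-t.$$

Thus $P[V]\le(\lambda-t)\operatorname{Re}\zeta$ on the arc $|\zeta|=2\nu$, that is,

$$\big|\zeta^kE[-W](\zeta)e^{(t-\lambda)\zeta}\big|\le L_k(t).$$

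The same inequality holds on the rays $\zeta=i\xi$, $|\xi|\ge2\nu$. Move the path in (3.2) to this arc and these rays. On the new path $|\zeta|\ge1$, and the integral of $|1+\zeta|^{-2}$ is at most $(2+\pi)/(2\nu)<\pi$. So $|\chi^{(k)}(t)|\le\frac12L_k(t)$ again.

*The integral bound.* Put $a=I_1[W]+2\le\tau+1$. Since $W=0$ on $(0,1]$, for $|\zeta|\le1/2$ we have

$$\big|\log E[-W](\zeta)+I_1[W]\zeta\big|=\Big|\frac2\pi\int_1^\infty\frac{\zeta^3W(\xi)}{\xi^2(\xi^2+\zeta^2)}\,d\xi\Big|\le|\zeta|^3.$$

Together with $e^{2\zeta}(1+\zeta)^{-2}=1+O(\zeta^2)$, this gives

$$|\Phi(i\xi)-e^{-ia\xi}|\le C\min\{\xi^2,1\}.$$

The function $\int_0^t(t-s)\kappa(s)\,ds-(t-a)_+$ has Laplace transform $(\Phi(\zeta)-e^{-a\zeta})/\zeta^2$. This transform is continuous on $\bar\Pi$ and is $O(|\zeta|^{-2})$ at infinity. Inversion along $i\mathbb R$ shows that the function is bounded by an absolute constant. The second part of (3.1) follows.

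Finally, convolve $\chi$ with a smooth probability density supported in $[0,1]$. Since the $L_k$ are non-decreasing, (3.1) is preserved with a larger $C$. □

To attain the term $h(\sigma)$, the bounds $c_i$ must be consistent with the Lipschitz functions near $x_0$. We call the data *compatible* if

$$q^{(k)}(t)\le L_k(t)\qquad\big(1\le k\le m,\ 0\le t\le\min\{\rho,R-\rho\}\big).\tag{3.3}$$

This holds if all $c_i=0$. By (2.4) and (2.5), it also holds whenever the $L_k$ are constant.

**Theorem 3.2.** *There is an absolute constant $C_2$ such that the following holds for all data satisfying (2.3).*

(a) *If the data are compatible and $\eta>h(\sigma)+C_2\rho$, there is a function $F\in C^\infty(\mathbb R)$ with no zero that is admissible on $(-R,R)$ and has first step $\eta$ at $x_0=0$. Consequently,*

$$h(\sigma)-(C_1+3)\rho\log(e+\sigma/\rho)\le\eta^*\le h(\sigma)+C_2\rho.\tag{3.4}$$

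(b) *Without compatibility, such a function exists for every $\eta>\sigma+C_2\rho$. Hence $\eta^*\le\sigma+C_2\rho$.*

*Proof.* (a) Take $\rho=1$. It suffices to find a smooth admissible $F$ that is positive on $[-R,R]$, since it can then be modified outside this interval to stay positive. If $R\le4$, take $F(t)=\eta-t$ and $C_2\ge4$. If $R>4$, put $\theta=1-2/R$ and

$$F(t)=\eta-t+\int_0^t\big(q(\theta s)+\chi(s)\big)\,ds.$$

Then $F(0)=\eta$, $F'(0)=-1$, and (2.1) holds.

For $|t|\le1$, (3.3) gives $|F^{(k+1)}(t)|\le L_k(|t|)$. For $1\le|t|\le R$, (2.4) and (3.1) give

$$|F^{(k+1)}(t)|\le2^{-k}k!+\tfrac12L_k(|t|)\le L_k(|t|).$$

Thus (2.2) holds.

On $[-R,0]$ we have $F'\le0$, so $F\ge\eta$. On $[0,R]$ we have $\int_0^tq(\theta s)\,ds\ge\int_0^tq(s)\,ds-2$. Since $0\le h'\le1$,

$$F(t)\ge\eta-h(t)+(t-\tau)_+-C\ge\eta-h(\sigma)-C.$$

This is positive if $C_2$ is large enough. The lower bound in (3.4) is Theorem 2.4.

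(b) Apply (a) with all $c_i$ replaced by zero. This does not change $\rho$ or $\sigma$. □

We now determine the largest possible improvement.

**Theorem 3.3.** *Let $\Lambda_m$ be the supremum of $\eta^*/\beta$ over all data of order $m$ satisfying (2.3). Then, for $m\ge3$,*

$$\frac2\pi\log m-C\log\log m\le\Lambda_m\le\frac2\pi\log m+C.$$

*Proof.* We use the identity

$$\int_0^\infty\frac{\log^+(a\xi)}{\xi^2}\,d\xi=a\qquad(a>0).\tag{3.5}$$

For the lower bound, take $c_i=0$, $L_k=k!$ and $R=m+1$. Then $\rho=1$, $\beta=m/(m+1)$ and $\omega(r,\xi)=\sum_{k=1}^m\log^+(\xi/k)$. Hence

$$\sigma=\tau=1+\frac2\pi\sum_{k=1}^m\frac1k,$$

and (3.4) applies.

For the upper bound, put $A=\frac2\pi\log m$. Since $\eta^*\le R$, we may assume that $\varepsilon:=\beta/R<1/(A+10)$. Let $b=(1+4\varepsilon)\beta$ and $t_k=(1+1/k)b$. Then $t_k\le2b<R$ and $t_k^2/(2R)\le4\varepsilon\beta$. By (2.17),

$$L_k(t_k)\frac{t_k^{k+1}}{(k+1)!}\ge t_k-b=\frac{t_k}{k+1}.$$

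Therefore $L_k(eb)\ge k!/t_k^k\ge k!/(e\,b^k)$ for $1\le k\le m$. It follows that $\rho\le eb$ and

$$\omega(eb,\xi)\le\log^+(eb\xi)+\sum_{k=2}^m\log^+(b\xi/k).$$

Wherever $r(u)\ge eb$, the integrand of (2.7) is at most $\omega(eb,u)/u^2$. By (3.5),

$$\tau\le eb+\frac2\pi b\,(e+\log m).$$

Theorem 3.2(b) now gives $\eta^*\le(1+4\varepsilon)(A+C)\beta$. Since $\varepsilon A<1$ and $\varepsilon<1/10$, the result follows. □

**Remark 3.4.**

(a) If $\sigma/\rho$ stays bounded, then (2.16), Theorem 3.2(b) and $\eta^*\le R$ show that the criteria (1.2) are optimal up to a constant factor. If $\sigma/\rho\to\infty$, they lose an unbounded factor. In that case, for compatible data, (2.15) is optimal up to a factor $1+o(1)$.

(b) The counterexamples exist in every nonzero real Banach space. Choose a vector $u$ and a functional $\phi$ with $\|u\|=\|\phi\|=\phi(u)=1$, and use the operator $x\mapsto-x+\big(F(\phi(x))+\phi(x)\big)u$. It has no zero, so the upper bounds apply to every other iterative method as well.

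(c) Optimality refers to criteria based on $\eta$, $R$, $c_i$ and $L_k$. In [2, Theorem 3.1] the center-Lipschitz function fixes the ball and does not enter $g_m$. We make no claim about criteria that use it as further information.

(d) The constants have not been optimized, and Theorem 2.4 gives an improvement only for large $m$. We do not know whether the logarithm in the lower bound of (3.4) can be removed.

## 4. Special cases and examples

**Case 4.1 (constant Lipschitz functions).** The data are compatible, and

$$\rho=\max_{1\le k\le m}\Big(\frac{k!}{L_k}\Big)^{1/k},\qquad\tau=\rho+\frac2\pi\int_0^\infty\max_{0\le k\le m}\log\frac{\xi^k}{L_k}\,\frac{d\xi}{\xi^2}.$$

If $1=L_0,L_1,\dots,L_m$ is log-convex, the maximum equals $\sum_k\log^+(\xi L_{k-1}/L_k)$. By (3.5),

$$\tau=\rho+\frac2\pi\Big(\frac1{L_1}+\frac{L_1}{L_2}+\dots+\frac{L_{m-1}}{L_m}\Big).$$

Kantorovich's condition $\eta\le1/(2L_1)$ involves only the first term of this sum.

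**Case 4.2 ($m\to\infty$).** Let $c_i=0$ and $L_k=(k!)^s$ with $s>1$. Then $\rho=1$, and for all $m$ and $R$,

$$\eta^*\le\frac2\pi\sum_{k=1}^\infty k^{-s}+C.$$

The power series majorant of [2, Proposition 3.2] is $\eta-t$, which accepts every $\eta<R$. So, for large $R$, that test is not a limit of valid criteria of finite order. It relies on $F$ being the sum of its Taylor series.

**Example 4.1.** Let $c_i=0$, $L_k=k!$, and let $m$ be even. For these data there is an elementary counterexample,

$$F(x)=\eta-x+\int_0^x\tanh^m(\pi s/4)\,ds.$$

Since $|\tanh(\pi z/4)|\le1$ for $|\operatorname{Im}z|\le1$, Cauchy's estimates show that $F$ is admissible. It has no zero when

$$\eta\ge\int_0^\infty\big(1-\tanh^m(\pi s/4)\big)\,ds=\frac4\pi\Big(1+\frac13+\dots+\frac1{m-1}\Big)=\frac2\pi\log m+O(1).$$

For $m=100$ and $R\ge1$, the criteria (1.2) reach $\beta=100/101$, and no criterion based on these data can reach $3.75$.

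**Example 4.2.** Let $c_i=0$, $R=m+1$ and $L_k(r)=k!(1+r)^k$. Then $\rho=(\sqrt5-1)/2$, so $\beta<2$ for every $m$. Put

$$H_m=\sum_{k=1}^m\frac1k,\qquad\Psi(z)=\sum_{k=1}^m\log^+\frac1{kz}.$$

We have $\int_0^\infty\Psi=H_m$, $z\Psi(z)\le1$ and $\tau\le\rho+\frac2\pi H_m<R$. With $a=1/\xi$ and $z=a(1+r)$, equation (2.7) becomes $dr=\frac2\pi\Psi(z)\,da$. Hence

$$\frac2\pi\Psi(z)\,dz=\Big(1+r+\frac2\pi a\Psi(z)\Big)dr,\qquad0\le a\Psi(z)\le1.$$

Integration gives $\tau=\sqrt{4H_m/\pi}+O(1)$. By (3.4),

$$\eta^*=\sqrt{\frac4\pi\log m}+O(\log\log m).$$

Suppose instead that the domain is restricted to a radius $R'$ and the constants $L_k(R')$ are used. By Case 4.1, the threshold is then at most

$$\min\Big\{R',\frac{2H_m}{\pi(1+R')}\Big\}+C\le\sqrt{\frac2\pi\log m}+C.$$

Keeping the dependence on the radius therefore gains, asymptotically, a factor of at least $\sqrt2$ over every restricted ball with constant Lipschitz bounds.

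## References

[1] Argyros, I. K. (2001). A Newton–Kantorovich theorem for equations involving m-Fréchet differentiable operators and applications in radiative transfer. *J. Comput. Appl. Math.* 131:149–159.

[2] Argyros, I. K., George, S. (2019). Kantorovich-like convergence theorems for Newton's method using restricted convergence domains. *Numer. Funct. Anal. Optim.* 40(3):303–318.

[3] Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1:137–152.

[4] Carleman, T. (1926). *Les fonctions quasi analytiques*. Paris: Gauthier-Villars.

[5] Dennis, J. E. (1971). Toward a unified convergence theory for Newton-like methods. In: Rall, L. B., ed. *Nonlinear Functional Analysis and Applications*. New York: Academic Press, pp. 425–472.

[6] Ezquerro, J. A., González, D., Hernández, M. A. (2013). A general semilocal convergence result for Newton's method under centered conditions for the second derivative. *ESAIM Math. Model. Numer. Anal.* 47(1):149–167.

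[7] Garnett, J. B. (1981). *Bounded Analytic Functions*. New York: Academic Press.

[8] Gutiérrez, J. M. (1997). A new semilocal convergence theorem for Newton's method. *J. Comput. Appl. Math.* 79:131–145.

[9] Hirschman, I. I. (1950). On the distribution of zeros of functions belonging to certain quasi-analytic classes. *Amer. J. Math.* 72:396–406.

[10] Kantorovich, L. V., Akilov, G. P. (1982). *Functional Analysis*. Oxford: Pergamon Press.

[11] Koehler, F., Wu, B. (2025). Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371.

[12] Lecerf, G., Saadé, J. (2015). A short survey on Kantorovich-like theorems for Newton's method. hal-01196890.

[13] Matsaev, V., Sodin, M. (2001). Asymptotics of the Fourier and Laplace transforms in weighted spaces of analytic functions. arXiv:math/0111037.

[14] Nazarov, F., Sodin, M., Volberg, A. (2002). Lower bounds for quasianalytic functions, I. How to control smooth functions? arXiv:math/0208233.

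[15] Rainer, A. (2022). Quantitative tame properties of differentiable functions with controlled derivatives. arXiv:2208.04006.

[16] Trefethen, L. N. (2019). Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.

[17] Zabrejko, P. P., Nguen, D. F. (1987). The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates. *Numer. Funct. Anal. Optim.* 9(5/6):671–684.
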